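# A Calibration Technique for Segmenting Customers with Arbitrarily Dependent Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately customers can be segmented in the latent class model of Jagabathula, Subramanian and Venkataraman (2017), where labels are independent within an item category and arbitrarily dependent across categories. Their main theorem bounds the misclassification rate of a classifier that is given the true cluster centers. We determine the locally minimax misclassification rate, up to constant factors, for *every* dependence structure, as a function of the population size. We also give an algorithm that knows only the number of segments and attains this rate within a factor $O(\ell)$, where $\ell$ is the largest number of labels per category. With $\ell=\log n$, its error exponent is therefore locally optimal at every instance, and is at least 324 times the earlier one. In a two-segment example we compute the optimal exponent in closed form. As the population grows, it passes through four phases, from the Chernoff information of one category to that of all categories combined.

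## 1. Introduction

A firm usually sees several kinds of signals from each customer, such as clicks, purchases and ratings. Each kind is easy to model separately, but their interactions are not. A firm that assumes independence may count the same evidence twice. A firm that guards against the worst possible dependence may discard most of its data. Since it observes many customers, it can hope to learn enough about the dependence to avoid both mistakes. We ask how far this is possible.

We work in the LC-IND-CAT model of Jagabathula, Subramanian and Venkataraman (2017), henceforth JSV. There are $m$ customers, $K$ segments, and $n$ items in $B$ categories; the case $B=1$ is their LC-IND model. Their Theorems 2 and 4 show that $\log n$ labels per category give a misclassification rate $O(n^{-\theta})$ for an explicit $\theta>0$. The classifier they analyze knows the true centers, and it needs the segments to differ in categories whose pooled like probability is not $1/2$. Their exponent depends neither on the dependence structure nor on $m$, and it has no matching lower bound.

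The obstacle to a sharp answer is that the model is only partially identified. The data reveal the law of the whole population and the marginals of each segment, but in general not the joint law of each segment. So the Bayes classifier cannot simply be estimated.

We make three contributions.

1. *The local minimax rate.* For every instance, we characterize the best misclassification rate that can be guaranteed over the nearby instances that $m$ customers cannot tell apart from it (Theorems 1 and 2).
2. *An adaptive algorithm.* One procedure with no tuning parameters attains this rate within a factor $O(\ell)$ at all instances (Theorem 2). It needs neither the centers nor the condition on pooled probabilities. It also achieves exact recovery whenever that can be guaranteed (Corollary 1).
3. *The value of a larger population.* We compute the optimal exponent when the categories happen to be independent but the firm does not know it (Theorem 3). In our example, one category has Chernoff information $D_0$. The full exponent $BD_0$ can be guaranteed only when $m\ge n^{(2B-1)D_0-o(1)}$.

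### 1.1. Relevant literature

Sharp clustering exponents are known under conditional independence. Dreveton et al. (2024) prove a lower bound for general mixtures in terms of Chernoff information, and match it for product exponential families. Lyu and Gu (2025) study optimal recovery in latent class models by spectral clustering and likelihood refinement. Lee and Gu (2026) allow Gaussian-copula dependence inside independent blocks of items. Their exponent is proportional to the squared separation divided by the largest block size. It stays bounded when all labels form one dependent block, which LC-IND-CAT permits. These papers allow item-specific parameters, which JSV's model does not.

The closest idea is due to Balsubramani and Freund (2015). They show that unlabeled data, combined with bounds on the accuracies of several classifiers, can certify an error below that of the best one. The first term of our program (3) is a multiclass relative of their slack function. Related dual formulations of minimax classification appear in Eban et al. (2014), Fathony et al. (2018) and Mazuelas et al. (2020). Maia Polo et al. (2024) use partial identification to bound the accuracy of a given classifier. In these works, information about the labels is supplied by a labeled sample or a label model. Here there are no labeled customers, and the error rate can be much smaller than $m^{-1/2}$, so sampling error must be treated sharply in both bounds. We know of no earlier local minimax rate for this problem.

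Several of our tools are borrowed:

- The use of Hellinger neighborhoods and convex duality follows Donoho and Liu (1991) and Juditsky and Nemirovski (2009). The instance-wise benchmark is in the spirit of Cai and Low (2015).
- Reweighting a sample to match prescribed marginals is survey calibration (Deville and Särndal 1992).
- We use the method of moments (Lindsay 1989), offset symmetrization (Liang et al. 2015), and the rounding step of Altschuler et al. (2017). Tournaments of pairwise tests are classical.

## 2. Setup and Segmentation Algorithm

Customers are independent. Customer $i$ has a segment $z_i\in[K]$, which may be fixed or random, and labels a fixed set of $\ell_b$ items in each category $b\in[B]$. The sets may differ between customers. Given $z_i=k$, her labels within category $b$ are i.i.d. with like probability $\alpha_{kb}$. Labels in different categories may depend on one another in any way. Put $\ell=\max_b\ell_b$ and $\ell_{\min}=\min_b\ell_b$.

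Let $S_{ib}$ be her number of likes in category $b$, so that $S_i\in\mathcal S=\prod_b\{0,\dots,\ell_b\}$. Write $p_b^a$ for the $\mathrm{Bin}(\ell_b,a)$ mass function and $\dot p_b^a$ for its derivative in $a$. At $a=\alpha_{kb}$ we write $p_{kb}$ and $\dot p_{kb}$. For a signed measure $\mu$, we write $\mu(f)=\sum_x\mu(x)f(x)$.

**Definition 1 (Model).** A *model* with parameters $(q,\alpha)$ is a probability measure $\nu=(\nu_1,\dots,\nu_K)$ on $[K]\times\mathcal S$ such that the $b$th marginal of $\nu_k$ is $\nu_{kb}=q_kp_{kb}$. Its *pooled law* is $P=\sum_k\nu_k$. The model of a population is the average over $i$ of the laws of $(z_i,S_i)$.

Every model arises from a *canonical population*. In it, the pairs $(z_i,S_i)$ are i.i.d. with law $\nu$, and all customers label the same items. The liked items in each category form a uniformly random subset of size $S_{ib}$. Labels within a category are then i.i.d. given the segment, as required.

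The misclassification rate of a segmentation $\hat z\in[K]^m$ is
$$\mathrm{err}(\hat z)=\mathbb E\min_{\tau}\frac1m\sum_{i=1}^m\mathbf 1[\tau(\hat z_i)\ne z_i],$$
where $\tau$ ranges over permutations of $[K]$. For a nonnegative measure $\sigma$ on $[K]\times\mathcal S$, the Bayes error is
$$\mathrm{Ba}(\sigma)=\sum_s\Big(\sum_k\sigma_k(s)-\max_k\sigma_k(s)\Big).$$

### 2.1. The tournament

For a parameter matrix $\beta\in[0,1]^{K\times B}$, define
$$O_{kk'b}(\beta)=\sum_j\min\{p_b^{\beta_{kb}}(j),\,p_b^{\beta_{k'b}}(j)\},\qquad U(\beta)=\max_{k\ne k'}\min_bO_{kk'b}(\beta).$$
We omit the argument when $\beta=\alpha$.

In the *tournament based on $\beta$*, each pair of segments plays one match, in a category $b$ that minimizes $O_{kk'b}(\beta)$. The segment giving $S_{ib}$ the larger likelihood wins, with ties broken arbitrarily. The customer goes to the segment that wins all its matches, or to an arbitrary segment if there is none.

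### 2.2. Segmentation by calibration

The tournament makes no use of the dependence structure. Our main step uses it implicitly. It splits each customer fractionally among the segments so that every segment has nearly binomial histograms in all categories at once. For weights $w_{ik}\ge0$, put
$$\bar w_i=\sum_kw_{ik},\qquad N^w_{kb}(j)=\sum_iw_{ik}\mathbf 1[S_{ib}=j].$$

**Algorithm 1.** *Input:* the counts $S_1,\dots,S_m$ and the number $K$.

1. For each $b$, compute $\hat M_{br}=\frac1m\sum_i\binom{S_{ib}}r/\binom{\ell_b}r$ for $1\le r\le 2K-1$. Find the least $\hat K_b\le K$ such that some distribution on $[0,1]$ with at most $\hat K_b$ atoms has its first $2K-1$ moments within $m^{-1/4}$ of $\hat M_b$ in the maximum norm. Let $\hat\mu_b$ be a best fit with at most $\hat K_b$ atoms.
2. Round each $S_{ib}/\ell_b$ to the nearest atom of $\hat\mu_b$. Let $\hat\alpha_1,\dots,\hat\alpha_K$ be the $K$ most frequent rounded vectors.
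3. If $U(\hat\alpha)\le1/m$, output the result of the tournament based on $\hat\alpha$.
4. Otherwise minimize, over $w\ge0$, $t\in[0,m]^K$ and $d\in\mathbb R^{K\times B}$,
$$\sum_i(\bar w_i-1)^2+\frac1B\sum_{k,b}\big\|N^w_{kb}-t_k\,p_b^{\hat\alpha_{kb}}-d_{kb}\,\dot p_b^{\hat\alpha_{kb}}\big\|_1+\frac\ell m\sum_{k,b}d_{kb}^2,\tag{1}$$
and output $\hat z_i\in\arg\max_kw_{ik}$.

If a step is undefined, the output is arbitrary. Each fit in step 1 has at most $2K$ variables. Problem (1) is a convex quadratic program with $O(K(m+B\ell))$ variables, so the set $\mathcal S$ is never enumerated. The variables $d_{kb}$ absorb the first-order error in $\hat\alpha$.

## 3. Theoretical Results

We fix $K\ge2$, $B\ge1$, proportions $q_k>0$, and distinct vectors $\alpha_1,\dots,\alpha_K\in(0,1)^B$. Two segments may agree in some categories. The positive constants $c$, $C$ and $\ell_0$ depend only on $(K,B,q,\alpha)$. In particular, they do not depend on $m$, on the $\ell_b$, or on the dependence structure. The values of $c$ and $C$ may change from line to line. Unless stated otherwise, we assume
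$$\ell_{\min}\ge\ell_0,\qquad m\ge\ell^4 .$$
Proofs are deferred to the Appendix.

### 3.1. Arbitrary dependence across categories

Let $H(P,P')=\|\sqrt P-\sqrt{P'}\|_2$.

**Definition 2 (Local minimax rate).** Let $\mathcal N_m(\nu)$ be the set of models $\nu'$, with parameters $(q',\alpha')$ and pooled law $P'$, such that
$$H^2(P,P')\le\frac1{100m},\qquad\|\alpha'-\alpha\|_\infty\le\frac1{\sqrt{m\ell}},\qquad q_k'\ge\frac{q_k}2\ \text{ for all }k.$$
Set $R_m(\nu)=\inf_{\hat z}\sup\mathrm{err}(\hat z)$. The supremum is over populations whose model lies in $\mathcal N_m(\nu)$. The infimum is over all randomized procedures, which may depend on $\nu$ and use the individual item labels.

The data from the canonical populations of $\nu$ and of any $\nu'\in\mathcal N_m(\nu)$ are within $1/10$ in total variation. Thus the data cannot reliably rule out any of these neighbors.

To describe $R_m(\nu)$, we need one more object. A *score* $g$ is a family of functions $g_{kb}:\{0,\dots,\ell_b\}\to\mathbb R$. We write
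$$g_k(s)=\sum_bg_{kb}(s_b),\qquad\|g\|_\infty=\max_{k,b,j}|g_{kb}(j)|,\qquad J(g)=\max_{k,b}|\dot p_{kb}(g_{kb})|.$$
The score is *centered* if $\sum_bp_{kb}(g_{kb})=0$ for every $k$.

**Definition 3 (Certificate).** A *certificate* consists of a randomized classifier $\kappa$, which assigns $s$ to segment $k$ with probability $\kappa_k(s)$, a centered score $g$, and a function $\psi:\mathcal S\to\mathbb R$, such that
$$1-\kappa_k(s)\le\psi(s)-g_k(s)\qquad\text{for all }k,s.\tag{2}$$
Define
$$V=\min_{(\kappa,g,\psi)}\left\{P(\psi)+\sqrt{\frac{P(\psi^2)}m}+\frac{J(g)}{\sqrt{m\ell}}+\frac{\|\psi\|_\infty+\|g\|_\infty}m\right\},\qquad W=\min\{U,V\}.\tag{3}$$

Integrating (2) against $\nu$ shows that $\kappa$ has error at most $P(\psi)$. This bound involves only the pooled law, and the other terms of (3) are the cost of verifying it from $m$ customers. All four terms are nonnegative, so the minimum is attained. For each $s$, some $\kappa_k(s)$ is at most $1/2$, so (2) also gives
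$$V\ge\frac1{2Bm}.\tag{4}$$

#### 3.1.1. Necessary conditions for recovery

**Theorem 1 (Lower bound at every instance).** *For every model $\nu$, there is a model $\nu'\in\mathcal N_m(\nu)$ with $\mathrm{Ba}(\nu')\ge cW$. In the canonical population of $\nu'$, every procedure has $\mathrm{err}(\hat z)\ge cW$, even if it knows $\nu'$.*

#### 3.1.2. Sufficient conditions for recovery

The following is our main result.

**Theorem 2 (Locally minimax recovery under the LC-IND-CAT model).** *For every model $\nu$,*
$$cW\le R_m(\nu)\le CW .$$
*Moreover, for every population whose model lies in $\mathcal N_m(\nu)$, and in particular for every population with model $\nu$, Algorithm 1 satisfies*
$$\mathrm{err}(\hat z)\le C\ell\,W .$$

To compare this with JSV, let $\lambda=\min_{k\ne k'}\|\alpha_k-\alpha_{k'}\|_\infty$ and
$$\theta_\star=\min_{k\ne k'}\max_b\mathrm{Ch}(\alpha_{kb},\alpha_{k'b}),\qquad \mathrm{Ch}(x,y)=-\log\min_{0\le u\le1}\big[x^uy^{1-u}+(1-x)^u(1-y)^{1-u}\big].$$

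**Corollary 1 (Guarantees that hold under any dependence).**

*(a) If $\ell_b=\lceil\log n\rceil$ for all $b$, then Algorithm 1 has misclassification rate $O(n^{-\theta_\star}\log n)$, and $\theta_\star\ge\lambda^2/2$.*

*(b) If $\alpha$ is known, the tournament has rate at most $(K-1)e^{-\theta_\star\ell_{\min}}$, with no restriction on $m$ or the $\ell_b$.*

*(c) Let $m\to\infty$. Some procedure recovers the whole partition with probability tending to one, uniformly over $\mathcal N_m(\nu)$, if and only if $mU\to0$. In that case Algorithm 1 does so.*

We make three remarks.

First, the exponents in JSV's Theorems 2 and 4 are $2\Lambda^2\alpha_{\min}^2/81$ and $2\Gamma^2\alpha_{\min}^2/81$, in their notation. Every pooled log-odds is at most $|\log\alpha_{\min}|$ in absolute value, so their definitions give $\Lambda,\Gamma\le\lambda/2$. Since $\alpha_{\min}\le1/2$, both exponents are at most $\lambda^2/648\le\theta_\star/324$. Part (b) gives this improvement in their own setting of known parameters.

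Second, parts (a) and (b) use only the term $U$. When $B=1$ nothing is lost, because $V\ge\mathrm{Ba}(\nu)\ge U\min_kq_k$. When $B\ge2$, $V$ can be exponentially smaller than $U$, as the next subsection shows.

Third, the lower bound concerns guarantees that hold throughout a neighborhood. A procedure tailored to $\nu$ may do better at $\nu$ itself, and particular assignments of items to customers may make the problem easier.

### 3.2. Independent categories: the cost of not knowing it

Call $\nu$ *independent* if $\nu_k=q_k\bigotimes_bp_{kb}$ for every $k$. The *mirrored model* is the independent model with
$$K=2,\quad B\ge2,\quad q_1=q_2=\tfrac12,\quad \ell_b=\ell,\quad \alpha_{1b}=a<\tfrac12,\quad \alpha_{2b}=1-a .$$
All its pooled like probabilities equal $1/2$, so JSV's theorems do not apply to it.

Let $D_1(x)$ and $D_2(x)$ be the Kullback–Leibler divergences $D(\mathrm{Ber}(x)\|\mathrm{Ber}(a))$ and $D(\mathrm{Ber}(x)\|\mathrm{Ber}(1-a))$. On $[a,1/2]$, $D_1$ increases from $0$ to $D_0=\mathrm{Ch}(a,1-a)$, and $D_2$ decreases to $D_0$. Let $\rho_1\in(D_0,BD_0)$ be the common value of $BD_1$ and $D_2$ where they cross. For $0<\rho\le(2B-1)D_0$, let $x_\rho\in[a,1/2]$ be the unique solution of
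$$2BD_1(x)-D_2(x)=\rho .$$

**Theorem 3 (Optimal exponent as a function of population size).**

*(a) For every independent model, Algorithm 1 satisfies $\mathrm{err}(\hat z)\le C\ell^2\big(\mathrm{Ba}(\nu)+m^{-1/2}\big)$.*

*(b) In the mirrored model, let $\ell=\lceil\log n\rceil$ and $m=n^{\rho+o(1)}$ with $\rho>0$. Then both $R_m(\nu)$ and the worst-case rate of Algorithm 1 over $\mathcal N_m(\nu)$ equal $n^{-E(\rho)+o(1)}$, where*
$$E(\rho)=\begin{cases}D_0,&\rho\le D_0,\\ \rho,&D_0\le\rho\le\rho_1,\\ BD_1(x_\rho),&\rho_1\le\rho\le(2B-1)D_0,\\ BD_0,&\rho\ge(2B-1)D_0.\end{cases}$$

With few customers, $B$ categories are worth no more than one. In the second phase, the expected number of misclassified customers stays $n^{o(1)}$ while the population grows. In the third, further customers still improve the exponent, but more slowly. Only in the fourth is the exponent of the Bayes classifier reached. The hard neighbors in our proof have the same $(q,\alpha)$ as $\nu$, so the loss is caused entirely by the unknown dependence.

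## 4. Conclusions

We have characterized the local minimax misclassification rate in the LC-IND-CAT model for every dependence structure. A single algorithm attains it within a factor $O(\ell)$. Even when the category-level parameters are known, more customers can improve the error exponent, because they restrict the possible dependence.

We do not know whether adaptation must cost a factor that grows with $\ell$. Our constants are also not uniform in $(K,B,q,\alpha)$; in particular, they depend on the smallest nonzero gap $|\alpha_{kb}-\alpha_{k'b}|$. A growing number of categories, item-specific parameters, and empirical evaluation are left for future work.

---

# Appendix

We first collect general facts. Throughout, $\ell_0$ is taken large enough, which also makes $m$ large. Put $q_{\min}=\min_kq_k$, and fix a compact interval $I\subset(0,1)$ whose interior contains every $\alpha_{kb}$.

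For $a\in I$, the Fisher information of $p_b^a$ is $\ell_b/(a(1-a))\le C\ell$. Write $\ddot p/p=(\log p)''+((\log p)')^2$. Since $(\log p)''\le0$, each term has absolute mean equal to the Fisher information, so $\|\ddot p_b^a\|_1\le C\ell$. Taylor's formula and the Cauchy–Schwarz inequality then give, for $a,a'\in I$,
$$\begin{aligned}\|p_b^{a'}-p_b^a-(a'-a)\dot p_b^a\|_1&\le C\ell(a'-a)^2,&\|\dot p_b^{a'}-\dot p_b^a\|_1&\le C\ell|a'-a|,\\ \|\log(p_b^{a'}/p_b^a)\|_\infty&\le C\ell|a'-a|,&|\dot p_b^a(f)|&\le C\sqrt{\ell\,p_b^a(f^2)}.\end{aligned}\tag{A1}$$

We have $\mathrm{Ba}(\sigma)=\min_\kappa\sum_k\sigma_k(1-\kappa_k)$, where $\sigma_k(1-\kappa_k)$ is the integral of $1-\kappa_k$ against $\sigma_k$. Hence $\mathrm{Ba}$ is monotone, positively homogeneous, and 1-Lipschitz in $\|\cdot\|_1$. We also use $(\sqrt x-\sqrt y)^2\le\min\{|x-y|,(x-y)^2/y\}$.

**Lemma A1 (Repairing marginals).** *Let $\tau\ge0$ be a measure on $\mathcal S$ with marginals $\tau_b$. Let $\mu_b\ge0$ be measures on $\{0,\dots,\ell_b\}$ of equal total mass, and put $e=\sum_b\|\tau_b-\mu_b\|_1$. There is a measure $\tau'\ge0$ with marginals $\mu_b$ and $\|\tau'-\tau\|_1\le3e$.*

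*Proof.* On the support of $\tau$, set $\tau^0(s)=\tau(s)\min\{1,\min_b\mu_b(s_b)/\tau_b(s_b)\}$. Then $\tau^0_b\le\mu_b$, and the mass removed is at most $\sum_b\|(\tau_b-\mu_b)_+\|_1\le e$. The measures $\mu_b-\tau_b^0$ have a common mass, which is at most $2e$. If it is positive, add their product to $\tau^0$, normalized to that mass. ∎

**Lemma A2 (From classification to segmentation).** *In the canonical population of $\nu'\in\mathcal N_m(\nu)$, put $\pi=q_{\min}\mathrm{Ba}(\nu')/2$. Every procedure has $\mathrm{err}(\hat z)\ge\pi/2$, and recovers the whole partition with probability at most $(1-\pi)^{\lfloor m/2\rfloor}$.*

*Proof.* Consider guessing whether $z_i=z_j$, for $i\ne j$. Even if $z_j=k$ is revealed, only $S_i$ is informative about $z_i$. The conditional error is therefore at least $\sum_s\min\{\nu_k'(s),P'(s)-\nu_k'(s)\}$. For each $s$, this minimum equals $\nu_k'(s)$ for all $k$ except possibly one maximizer. Averaging with weights $q_k'\ge q_{\min}/2$ shows that every guess errs with probability at least $\pi$.

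If $\mathbf 1[\hat z_i=\hat z_j]\ne\mathbf 1[z_i=z_j]$, then under every permutation $i$ or $j$ is misclassified. So the fraction of such pairs is at most twice the misclassified fraction. This proves the first claim.

For the second, take $\lfloor m/2\rfloor$ disjoint pairs. They give independent guessing problems, so their optimal success probabilities multiply. Exact recovery solves all of them. ∎

**Lemma A3 (Tournament).** *The tournament based on $\alpha$ has error at most $(K-1)U$ under $\nu$. Now consider all $\beta$ with $\|\beta-\alpha\|_\infty\le C_0/\ell$, for a fixed constant $C_0$. They satisfy $cU\le U(\beta)\le CU$. For $\nu'\in\mathcal N_m(\nu)$, the set of pairs $(k,s)$ misclassified by a tournament based on at least one such $\beta$ has $\nu'$-measure at most $CU$.*

*Proof.* When $\beta=\alpha$, a customer's own segment $k$ loses to $k'$ with probability at most $\min_bO_{kk'b}\le U$. This gives the first claim.

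By (A1), all likelihood ratios between $\beta$ and $\alpha$, and between $\alpha'$ and $\alpha$, lie in $[1/L,L]$ for a constant $L$. This gives the comparison of $U(\beta)$ with $U$. If $k$ loses to $k'$ in category $b$ under some such $\beta$, then
$$O_{kk'b}\le L^2U\qquad\text{and}\qquad p_{kb}(s_b)\le L^2p_{k'b}(s_b).$$
These conditions do not involve $\beta$. When the first holds, the set defined by the second has $\nu_k'$-measure at most $L^3O_{kk'b}\le L^5U$. Sum over $k,k',b$. ∎

Since $\min\{x,y\}\le x^uy^{1-u}$ for $0\le u\le 1$, we also have
$$e^{-C\ell}\le U\le e^{-\theta_\star\ell_{\min}}.\tag{A2}$$

**Lemma A4 (Certificates from margins).** *Let $g$ be centered, with $\|g\|_\infty\le A$ and $A\ge1$. Put*
$$\varepsilon=\nu\{(k,s):g_{k'}(s)>g_k(s)-1\text{ for some }k'\ne k\},\qquad\varsigma^2=\max_{k,b}p_{kb}(g_{kb}^2).$$
*Then $V\le C(A\varepsilon+\varsigma/\sqrt m+A/m)$. In particular, $V\le C(U+1/m)$.*

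*Proof.* Let $\kappa$ select a maximizer of $g_k(s)$, and put $\psi=\max_k(g_k+1-\kappa_k)$. Then (2) holds, and $0\le\psi(s)-g_k(s)\le CA$. This difference vanishes outside the event defining $\varepsilon$. As $g$ is centered,
$$P(\psi)\le CA\varepsilon,\qquad\sqrt{P(\psi^2)}\le B\varsigma+CA\sqrt\varepsilon .$$
By (A1), $J(g)\le C\sqrt\ell\,\varsigma$. The first claim follows from $2\sqrt{\varepsilon/m}\le\varepsilon+1/m$.

For the second, use the tournament based on $\alpha$. Let $L_{kb}(j)$ be the number of matches that $k$ loses in category $b$ when the count is $j$. Set $g_{kb}=2p_{kb}(L_{kb})-2L_{kb}$. By (A2), $0\le\sum_b2p_{kb}(L_{kb})\le2(K-1)U\le1$. So if $k$ wins all its matches, then $g_k\ge0$ and $g_{k'}\le-1$ for all $k'\ne k$. Hence $\varepsilon\le CU$ and $\varsigma^2\le CU$, and we may take $A=C$. ∎

## A. The lower bound

*Proof of Theorem 1.* By Lemma A2, it suffices to find $\nu'\in\mathcal N_m(\nu)$ with $\mathrm{Ba}(\nu')\ge cW$. We give two constructions. In both, $\epsilon>0$ is a small constant, and the constants $C$ do not depend on it.

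**Planting a common component.** Let $k\ne k'$ attain the maximum defining $U$. Put
$$\delta=\epsilon\min\{U,1/m\},\qquad\xi=\delta\bigotimes_b\frac{\min\{p_{kb},p_{k'b}\}}{O_{kk'b}}.$$
Every $O_{kk'b}$ is at least $U$. So for $\epsilon\le q_{\min}$, the marginals satisfy $\xi_b\le\min\{\nu_{kb},\nu_{k'b}\}$. Apply Lemma A1 to $\nu_k$ with targets $\nu_{kb}-\xi_b$, and then add $\xi$. Do the same for $k'$.

The resulting model $\nu'$ has parameters $(q,\alpha)$, and $H^2(P,P')\le2(3B+1)\delta$. It therefore lies in $\mathcal N_m(\nu)$ for small $\epsilon$. Both $\nu'_k$ and $\nu'_{k'}$ dominate $\xi$, so
$$\mathrm{Ba}(\nu')\ge\epsilon\min\{U,1/m\}.\tag{A3}$$

**The dual program.** Program (3) has a finite convex objective and affine constraints. The point with uniform $\kappa$, $g=0$ and $\psi=1$ is feasible and lies in the relative interior of the domain. Such a program has Lagrange multipliers for which the infimum of the Lagrangian equals the optimal value (Rockafellar 1970, Theorem 28.2).

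Let $\sigma_k(s)\ge0$ be the multipliers for (2), and $t_k$ those for centering. The Lagrangian is the objective of (3) plus
$$\sum_{k,s}\sigma_k(s)\big[1-\kappa_k(s)+g_k(s)-\psi(s)\big]-\sum_kt_k\sum_bp_{kb}(g_{kb}).$$
Minimizing over $\kappa$ gives $\mathrm{Ba}(\sigma)$. The parts involving $\psi$ and $g$ are positively homogeneous and bounded below, so their infima are zero. Hence $\mathrm{Ba}(\sigma)=V$.

Each penalty in (3) is the support function of a compact, convex, symmetric set. A sum of support functions is the support function of the sum of the sets. Writing $\bar\sigma=\sum_k\sigma_k$, the vanishing of the two infima therefore means that
$$\bar\sigma-P=uP+v,\qquad P(u^2)\le\frac1m,\qquad\|v\|_1\le\frac1m,\tag{A4}$$
$$\sigma_{kb}=t_kp_{kb}+d_{kb}\dot p_{kb}+r_{kb},\qquad\sum_{k,b}|d_{kb}|\le\frac1{\sqrt{m\ell}},\qquad\sum_{k,b}\|r_{kb}\|_1\le\frac1m,\tag{A5}$$
for some function $u$, numbers $d_{kb}$, and signed measures $v$ and $r_{kb}$.

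Considering separately $|v|\le|u|P$ and $|v|>|u|P$ gives $(\sqrt{\bar\sigma}-\sqrt P)^2\le4u^2P+2|v|$ pointwise. Thus $H^2(\bar\sigma,P)\le6/m$. Taking total masses in (A4) and (A5), and using $\dot p_{kb}(1)=0$, gives $t_k\ge-1/m$ and $|\sum_kt_k-1|\le3/\sqrt m$.

**Turning the dual solution into a model.** Define
$$\tilde q_k=(1-\epsilon)q_k+\epsilon t_k,\qquad Z=\sum_k\tilde q_k,\qquad\tilde\nu=\frac{(1-\epsilon)\nu+\epsilon\sigma}Z,$$
$$q_k'=\frac{\tilde q_k}Z,\qquad\alpha_{kb}'=\alpha_{kb}+\frac{\epsilon d_{kb}}{\tilde q_k}.$$
Then $|Z-1|\le3\epsilon/\sqrt m$. For small $\epsilon$ we have $q'_k\ge q_k/2$ and $\|\alpha'-\alpha\|_\infty\le C\epsilon/\sqrt{m\ell}$. By (A5),
$$\tilde\nu_{kb}=q_k'\big[p_{kb}+(\alpha'_{kb}-\alpha_{kb})\dot p_{kb}\big]+\epsilon r_{kb}/Z .$$
By (A1), this is within $C\epsilon/m$ of $q_k'p_b^{\alpha'_{kb}}$ in $\|\cdot\|_1$. Applying Lemma A1 to each $\tilde\nu_k$ gives a model $\nu'$ with parameters $(q',\alpha')$ and $\|\nu'-\tilde\nu\|_1\le C\epsilon/m$.

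Let $\tilde P=\sum_k\tilde\nu_k$. Convexity of $H^2$ gives $H^2(Z\tilde P,P)\le6\epsilon/m$. Therefore
$$H(P',P)\le H(P',\tilde P)+H(\tilde P,Z\tilde P)+H(Z\tilde P,P)\le C\sqrt{\epsilon/m}.$$
So $\nu'\in\mathcal N_m(\nu)$ for small $\epsilon$. Since $\tilde\nu\ge\epsilon\sigma/2$, there is a constant $C_1$ with
$$\mathrm{Ba}(\nu')\ge\frac\epsilon2\Big(V-\frac{C_1}m\Big).$$
If $V\ge2C_1/m$, this is at least $\epsilon W/4$. Otherwise $W\le C\min\{U,1/m\}$, and we use (A3) instead. ∎

## B. The upper bounds

In this section the data come from an arbitrary population with model $\nu'\in\mathcal N_m(\nu)$. The quantities $U$, $V$ and $W$ refer to $\nu$.

### B.1. Concentration of the parameter estimates

**Lemma A5.** *There is an event $\mathcal E$ with $\Pr(\mathcal E^c)\le Ce^{-\sqrt m/2}$ on which steps 1 and 2 are defined and, after relabeling, $\Delta=\|\hat\alpha-\alpha\|_\infty\le C/\ell$. Moreover, $\mathbb E[\Delta^2\mathbf 1_{\mathcal E}]\le C/m$.*

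*Proof.* Let $\mu_b$ put mass $q_k$ at $\alpha_{kb}$ for each $k$, and let $K_b$ be its number of distinct atoms. Write $M(\mu)$ for the first $2K-1$ moments of $\mu$.

The statistic $\binom{s_b}r/\binom{\ell_b}r$ lies in $[0,1]$, and its mean under $P$ is the $r$th moment of $\mu_b$. Its mean under $P'$ differs by at most $H(P,P')$. Put $\zeta=\max_b\|\hat M_b-M(\mu_b)\|_\infty$. Independence and Hoeffding's inequality give
$$\mathbb E\zeta^2\le C/m,\qquad\Pr(\zeta>m^{-1/4})\le Ce^{-\sqrt m/2}.$$

Suppose $\zeta\le m^{-1/4}$. By the Vandermonde determinant, $M$ is injective on the weakly compact set of distributions with at most $K$ atoms. So $M(\mu_b)$ is at a positive distance from the moments of all distributions with fewer than $K_b$ atoms. Hence $\hat K_b=K_b$ for large $m$, and $\|M(\hat\mu_b)-M(\mu_b)\|_\infty\le2\zeta$.

By compactness and injectivity, the weights and ordered atoms of $\hat\mu_b$ lie in any prescribed neighborhood of those of $\mu_b$ once $m$ is large. Consider the map from weights and atoms to the moments of orders $0,\dots,2K_b-1$. Its Jacobian at $\mu_b$ is a confluent Vandermonde matrix with some columns scaled by positive weights, and so is invertible. By the inverse function theorem, corresponding atoms differ by at most $C\zeta$.

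It remains to match atoms across categories. Let $4\eta$ be the smallest nonzero value of $|\alpha_{kb}-\alpha_{k'b}|$. Call customer $i$ *typical* if $|S_{ib}/\ell_b-\alpha_{z_ib}|\le\eta$ for all $b$. Each customer is atypical with probability at most $2Be^{-\ell_{\min}\eta^2/2}\le q_{\min}/16$. So with probability at least $1-Ce^{-cm}$, at most $mq_{\min}/8$ customers are atypical and every segment has at least $3mq_{\min}/8$ members. Let $\mathcal E$ be this event intersected with $\{\zeta\le m^{-1/4}\}$.

On $\mathcal E$, all typical customers of segment $k$ are rounded to the vector of atoms corresponding to $\alpha_k$. These $K$ vectors are distinct, and each occurs at least $mq_{\min}/4$ times. Any other vector occurs at most $mq_{\min}/8$ times. Thus $\Delta\le C\zeta\le Cm^{-1/4}\le C/\ell$. ∎

### B.2. The true segments are cheap to calibrate

For $u\in[1/2,3/2]^m$, let $w(u)_{ik}=u_i\mathbf 1[z_i=k]$. Define
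$$\Xi=\min_u\Big\{\sum_i(u_i-1)^2+\frac1B\sum_{k,b}\|N_{kb}^{w(u)}-m\nu'_{kb}\|_1\Big\}.$$

**Lemma A6.** $\mathbb E\,\Xi\le7KB(\ell+1)$.

*Proof.* Put $X_i=(z_i,S_i)$. Let $\mathcal F$ consist of the functions $f(k,s)=\sum_bf_{kb}(s_b)$ with $|f_{kb}|\le1/B$. They are bounded by $1$ and lie in a linear space of dimension at most $KB(\ell+1)$.

The second term in $\Xi$ equals $\max_{f\in\mathcal F}\sum_i[u_if(X_i)-\mathbb Ef(X_i)]$. By the minimax theorem, we may minimize over $u$ first. The minimizer $u_i=1-f(X_i)/2$ is feasible, so
$$\Xi=\max_{f\in\mathcal F}\sum_i\big[f(X_i)-\mathbb Ef(X_i)-\tfrac14f(X_i)^2\big].$$
With $h(x)=x-x^2/8$, the $i$th summand equals
$$h(f(X_i))-\mathbb Eh(f(X_i))-\tfrac18f(X_i)^2-\tfrac18\mathbb Ef(X_i)^2 .$$
Introduce an independent copy of each $X_i$, apply Jensen's inequality, and swap each $X_i$ with its copy according to an independent random sign $e_i$. This gives
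$$\mathbb E\,\Xi\le2\,\mathbb E\max_f\sum_i\big[e_ih(f(X_i))-\tfrac18f(X_i)^2\big].$$

The function $h$ is $\frac54$-Lipschitz on $[-1,1]$. Condition on everything except $e_i$, and collect the terms not involving $e_i$ in $\Phi(f)$. Then
$$\mathbb E_{e_i}\max_f\big[\Phi(f)+e_ih(f(X_i))\big]\le\tfrac12\max_{f,f'}\big[\Phi(f)+\Phi(f')+\tfrac54|f(X_i)-f'(X_i)|\big].$$
By symmetry in $f$ and $f'$, the absolute value can be dropped. So we may replace $h(f(X_i))$ by $\frac54f(X_i)$, one index at a time.

Finally, let $\Pi$ be the orthogonal projection onto the span of the vectors $(f(X_i))_{i\le m}$. The maximum of $\frac54\langle e,v\rangle-\frac18\|v\|_2^2$ over this span is $\frac{25}8\|\Pi e\|_2^2$. Since $\mathbb E\|\Pi e\|_2^2\le KB(\ell+1)$, the lemma follows. ∎

### B.3. Recovery of the true segments

Fix a certificate $(\kappa,g,\psi)$ attaining $V$. Each term of (3) is then at most $V$.

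**Lemma A7.** *We have*
$$\sqrt{P'(\psi^2)}\le2\sqrt m\,V,\qquad|P'(\psi)|\le4V,\qquad\sum_{k,s}\nu_k'(s)(1-\kappa_k(s))\le CV.$$
*Moreover, for $\beta\in I^{K\times B}$ and $y=\sqrt{m\ell}\,\|\beta-\alpha\|_\infty$,*
$$\Big|\sum_bp_b^{\beta_{kb}}(g_{kb})\Big|\le C(1+y^2)V,\qquad|\dot p_b^{\beta_{kb}}(g_{kb})|\le C\sqrt{m\ell}\,(1+y)V.\tag{A6}$$

*Proof.* The first two bounds follow from
$$\sqrt{P'(\psi^2)}\le\sqrt{P(\psi^2)}+\|\psi\|_\infty H(P,P'),$$
$$|P'(\psi)-P(\psi)|\le H(P,P')\Big(\sqrt{P(\psi^2)}+\sqrt{P'(\psi^2)}\Big).$$
For (A6), expand around $\alpha$ using (A1). Then use the centering of $g$ and the bounds $J(g)\le\sqrt{m\ell}\,V$ and $\|g\|_\infty\le mV$. For the third bound, integrate (2) against $\nu'$ and apply (A6) with $\beta=\alpha'$, for which $y\le1$. ∎

*Proof of Theorem 2.* Theorem 1 gives $R_m(\nu)\ge cW$. A procedure that knows $\nu$ can use either the tournament or $\kappa$. So Lemmas A3 and A7 give $R_m(\nu)\le CW$. It remains to analyze Algorithm 1. We work on $\mathcal E$, with the labeling of Lemma A5.

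**The optimal value of (1).** Put $T=1+\Xi+m\ell\Delta^2$. By Lemmas A5 and A6, $\mathbb E[T\mathbf 1_{\mathcal E}]\le C\ell$. Take $w=w(u)$ for the minimizer $u$ in $\Xi$, together with
$$t_k=mq_k',\qquad d_{kb}=mq_k'(\alpha_{kb}'-\hat\alpha_{kb}).$$
By (A1), the objective (1) at this point is at most $\Xi+Cm\ell\|\alpha'-\hat\alpha\|_\infty^2\le CT$. From now on, let $(w,t,d)$ be a minimizer of (1). Each of its three terms is at most $CT$. In particular, $|d_{kb}|\le C\sqrt{mT/\ell}$.

**The weights agree with the certificate.** Decompose $N^w_{kb}$ into $t_kp_b^{\hat\alpha_{kb}}$, $d_{kb}\dot p_b^{\hat\alpha_{kb}}$ and the residual in (1). Apply (A6) with $\beta=\hat\alpha$, for which $1+y^2\le T$. This gives
$$\Big|\sum_{i,k}w_{ik}g_k(S_i)\Big|=\Big|\sum_{k,b}N^w_{kb}(g_{kb})\Big|\le CmTV+C\sqrt{\frac{mT}\ell}\sqrt{m\ell T}\,V+CT\|g\|_\infty\le CmTV.$$
Now multiply (2) at $(k,S_i)$ by $w_{ik}$ and sum. Writing $\bar w_i=1+(\bar w_i-1)$ and using Cauchy–Schwarz, we obtain
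$$Q:=\sum_{i,k}w_{ik}\big(1-\kappa_k(S_i)\big)\le\Big|\sum_i\psi(S_i)\Big|+C\sqrt T\Big(\sum_i\psi(S_i)^2\Big)^{1/2}+CmTV.$$
By independence and Lemma A7,
$$\mathbb E\Big|\sum_i\psi(S_i)\Big|\le m|P'(\psi)|+\sqrt{mP'(\psi^2)}\le6mV,\qquad\mathbb E\sum_i\psi(S_i)^2\le4m^2V^2.$$
Another use of Cauchy–Schwarz gives $\mathbb E[Q\mathbf 1_{\mathcal E}]\le C\ell mV$.

**Rounding.** Let $\hat z$ be the output of step 4. If $\hat z_i\ne z_i$, then $\kappa_{z_i}(S_i)+\kappa_{\hat z_i}(S_i)\le1$. If also $\bar w_i\ge1/2$, then $w_{i\hat z_i}\ge1/(2K)$. So in all cases
$$\mathbf 1[\hat z_i\ne z_i]\le\big(1-\kappa_{z_i}(S_i)\big)+2K\sum_kw_{ik}\big(1-\kappa_k(S_i)\big)+4(\bar w_i-1)^2 .$$
Sum over $i$ and use Lemma A7 and (4). On $\mathcal E$, step 4 contributes at most $C(V+\ell V+\ell/m)\le C\ell V$ to $\mathrm{err}(\hat z)$.

**Combining the two branches.** On $\mathcal E$, Lemma A3 gives $cU\le U(\hat\alpha)\le CU$.

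- Step 4 can be reached only if $U\ge c/m$. Then Lemma A4 gives $V\le CU$, so its contribution is at most $C\ell W$.
- Step 3 can produce the output only if $U\le C/m$. Then (4) gives $U\le CW$. Its contribution is at most $CU$ by Lemma A3, whose exceptional set does not depend on $\hat\alpha$.

Finally, $W\ge\min\{e^{-C\ell},1/(2Bm)\}$ and $\ell\le m^{1/4}$. Hence $\Pr(\mathcal E^c)\le CW$. ∎

*Proof of Corollary 1.* The rates in (a) and (b) follow from Theorem 2, the first claim of Lemma A3, and (A2). Taking $u=1/2$ gives
$$\mathrm{Ch}(x,y)\ge-\tfrac12\log\big(1-(x-y)^2\big)\ge\tfrac12(x-y)^2,$$
so $\theta_\star\ge\lambda^2/2$.

For (c), suppose first that $mU\to0$. Then Algorithm 1 eventually uses step 3 on $\mathcal E$, and it fails with probability at most $CmU+\Pr(\mathcal E^c)\to0$. Conversely, suppose $mU$ is bounded away from zero along a subsequence. By (A3), so is $m\,\mathrm{Ba}(\nu')$ for some $\nu'\in\mathcal N_m(\nu)$. Lemma A2 then bounds the success probability away from one. ∎

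## C. Independent categories

*Proof of Theorem 3(a).* Put $g_{kb}=\log\big(p_{kb}/\sum_{k'}p_{k'b}\big)+e_{kb}$, where the constant $e_{kb}$ makes $p_{kb}(g_{kb})=0$. Jensen's inequality gives $0\le e_{kb}\le\log K$. Also $\|g\|_\infty\le C\ell$.

If $g_{k'}(s)>g_k(s)-1$ for some $k'\ne k$, then independence gives $\nu_{k'}(s)\ge c\,\nu_k(s)$. Hence
$$\nu_k(s)\le C\min\{\nu_k(s),\nu_{k'}(s)\}\le C\Big(P(s)-\max_{k''}\nu_{k''}(s)\Big).$$
So Lemma A4 applies with $\varepsilon\le C\,\mathrm{Ba}(\nu)$ and $A,\varsigma\le C\ell$. It gives $V\le C\ell(\mathrm{Ba}(\nu)+m^{-1/2})$. Now apply Theorem 2. ∎

*Proof of Theorem 3(b).* By Theorem 2, the two quantities in the statement and $W$ agree up to factors $n^{o(1)}$.

Write $p_1=\mathrm{Bin}(\ell,a)$ and $p_2=\mathrm{Bin}(\ell,1-a)$. Stirling's formula gives $p_k(\lfloor x\ell\rfloor)=n^{-D_k(x)+o(1)}$ for fixed $x\in(0,1)$. Taking $x=1/2$ and using (A2), we get $U=n^{-D_0+o(1)}$.

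Now set $x=x_\rho$ if $\rho\le(2B-1)D_0$, and $x=1/2$ otherwise. Put $r=BD_1(x)$. In the first case, $\rho-r=BD_1(x)-D_2(x)$. It follows in both cases that $r\le\rho$ exactly when $\rho\ge\rho_1$, and that
$$E(\rho)=\max\{D_0,\min\{\rho,r\}\},\qquad\frac{\rho+D_2(x)}2\ge r .$$
The last inequality is an equality when $\rho\le(2B-1)D_0$.

**Upper bound.** Use the scores
$$g_{1b}(j)=e-\big(j-(1-x)\ell\big)_+,\qquad g_{2b}(j)=e-(x\ell-j)_+ .$$
By symmetry, one constant $e$ centers both. The Chernoff bound gives $\varsigma^2\le\ell^2e^{-\ell D_2(x)}$. Since $x\le1/2$, we have $g_{1b}(j)-g_{2b}(j)\ge x\ell-j$ for every $j$. By independence and the symmetry between the segments,
$$\varepsilon\le\Pr\big[\mathrm{Bin}(B\ell,a)>B\ell x-1\big]\le Ce^{-B\ell D_1(x)}.$$
Lemma A4 with $A=\ell$ gives $V\le n^{-\min\{\rho,r\}+o(1)}$. Thus $W\le n^{-E(\rho)+o(1)}$.

**Lower bound.** By Lemma A2, it suffices to find $\nu'\in\mathcal N_m(\nu)$ with $\mathrm{Ba}(\nu')\ge n^{-E(\rho)-o(1)}$. If $\rho\le\rho_1$, this is (A3). For the remaining cases, let $j=\lfloor x\ell\rfloor$ and $s^*=(j,\dots,j)$. Note that $p_1(j)\ge p_2(j)$.

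If $\rho\ge(2B-1)D_0$, take $\nu'=\nu$. Its Bayes error is at least $\nu_2(s^*)=n^{-BD_0+o(1)}$.

If $\rho_1\le\rho\le(2B-1)D_0$, define
$$u_k(s)=2\Big(B-1-\sum_b\frac{\mathbf 1[s_b=j]}{p_k(j)}\Big),\qquad h_k(s)=\mathbf 1[s=s^*]+u_k(s)\nu_k(s).$$
Since $\nu_k=\frac12p_k^{\otimes B}$, each marginal of $u_k\nu_k$ is minus the point mass at $j$. So all marginals of $h_k$ vanish. For a small constant $\epsilon$, put
$$\delta=\epsilon\min\Big\{p_1(j)^B,\ p_2(j),\ \sqrt{p_2(j)/m}\Big\},\qquad\nu_1'=\nu_1-\delta h_1,\qquad\nu_2'=\nu_2+\delta h_2 .$$
We have $\delta|u_k|\le2B\epsilon\le1/2$ and $\delta\le\nu_1(s^*)/4$. So $\nu'$ is nonnegative and is a model with parameters $(q,\alpha)$. Both $\nu'_1(s^*)$ and $\nu'_2(s^*)$ are at least $\delta$.

The point masses at $s^*$ cancel in the pooled law. Hence
$$H^2(P,P')\le\sum_s\frac{(P'(s)-P(s))^2}{P(s)}\le2\delta^2\sum_k\nu_k(u_k^2)\le\frac{C\delta^2}{p_2(j)}\le\frac{C\epsilon^2}m .$$
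Thus $\nu'\in\mathcal N_m(\nu)$ and $\mathrm{Ba}(\nu')\ge\delta$. The three terms defining $\delta$ have exponents $r$, $D_2(x)\le r$, and $(\rho+D_2(x))/2=r$. So $\delta=n^{-r+o(1)}=n^{-E(\rho)+o(1)}$. ∎
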